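# ESCAPE: Episodic Separation with Clipped Acceleration for Optimal Federated Learning under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated algorithms for losses with exploding gradients are designed to imitate centralized gradient clipping. We show that this design is suboptimal, and we determine what local steps can achieve instead. Suppose each of $N$ clients holds a $\mu$-strongly convex and $(L_0,L_1)$-smooth loss, and heterogeneity is bounded only at the minimizer. Let $Q$ be the condition number near the minimizer, and let $P=L_1^2\Delta/\mu$, where $\Delta$ is the initial gap. With $I$ local steps per round, our algorithm ESCAPE reaches distance $\epsilon$ from the minimizer in
$$\widetilde O\Big(\sqrt Q+\frac{P^{1/3}}{I}+\frac{\sigma^2}{NI\mu^2\epsilon^2}\Big)$$
rounds. We prove a matching lower bound for randomized algorithms when the noise level $\sigma$ is at most the natural clipping threshold. In contrast, every method that sees only the averaged loss needs $\widetilde\Omega(\sqrt P)$ rounds. Thus local steps can reduce communication exponentially without any similarity between clients. Even with one local step, a federated method can be polynomially faster than every centralized first-order method on the averaged loss.

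## 1 Introduction

Gradient clipping is commonly analyzed under $(L_0,L_1)$-smoothness, or relaxed smoothness, which lets the curvature of a loss grow with its gradient norm (Zhang et al., 2020). In Federated Learning (FL), several clients minimize the average of such losses while communicating rarely. Crawshaw et al. (2023a) showed that clipping each client separately can fail on heterogeneous data. Their algorithm EPISODE corrects each local gradient towards the global one and takes one clipping decision for all clients in each round.

This leaves open whether local steps are useful. A client could spend its $I$ gradient evaluations on a minibatch, and the server could run a centralized method on the averaged gradient. We call such methods *pooled*. For smooth convex losses with heterogeneity bounded at the minimizer, a pooled method is minimax optimal (Patel et al., 2024). Positive results on local steps for smooth losses therefore typically assume that the clients are similar everywhere.

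We show that relaxed smoothness changes the answer. Our contributions, compared in Table 1, are the following.

- We introduce ESCAPE, an algorithm for strongly convex, relaxed-smooth clients with stochastic gradients. It has linear speedup in its statistical term and needs a heterogeneity bound at one point only. The cost of exploding gradients is $P^{1/3}/I$ rounds, so it can be moved entirely into local computation.
- We prove that all three terms of its complexity are optimal up to logarithms, for every $I$ and every even $N$, when the noise is at most the clipping threshold.
- We prove that pooled methods need $\widetilde\Theta(\sqrt Q+\sqrt P)$ rounds with exact gradients. An unclipped method attains this, so clipping the averaged gradient gives no polynomial gain in the worst case. On the same instance EPISODE needs $\widetilde\Omega(\sqrt P)$ iterations.
- We show that convexity cannot simply be dropped. Without it, finding a stationary point under our assumptions takes exponentially many rounds.

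**Table 1.** Rounds for strongly convex clients, without logarithmic factors. $Q$, $Q_0$ and $P$ are defined in (1), and $Z=\sigma^2/(NI\mu^2\epsilon^2)$.

| Method | Setting | Rounds |
|---|---|---|
| Accelerated minibatch SGD (Ghadimi & Lan, 2013) | Heterogeneous, $L_1=0$ | $O(\sqrt Q+Z)$ |
| Vankov et al. (2024), restarted | Single machine, $\sigma=0$, exact line search | $O(\sqrt Q+P^{1/3})$ |
| EPISODE (Remark 2) | Heterogeneous, $\sigma=0$ | $\Omega(\sqrt Q+\sqrt P/I)$ |
| Best pooled method (Theorems 2, 3) | Heterogeneous, $\sigma=0$ | $\Theta(\sqrt Q+\sqrt P)$ |
| ESCAPE (Theorem 1) | Heterogeneous | $O(\sqrt Q+P^{1/3}/I+Z)$ |
| Any algorithm (Theorem 2) | Heterogeneous | $\Omega(\sqrt{Q_0}+P^{1/3}/I+Z)$ |

## 2 Related Work

**Gradient Clipping.** Acceleration for one convex relaxed-smooth function was studied by Gorbunov et al. (2024), Vankov et al. (2024), Tyurin (2025) and Rudomanov et al. (2026a), and with noise by El Bakkali El Kadi & Gorbunov (2026). The closest upper bound is that of Vankov et al., which gives $P^{1/3}$ on one machine with exact gradients and line searches. It does not apply to an average, because relaxed smoothness is not preserved by averaging. Lobanov (2026) accelerates under a curvature bound in terms of the function gap, which averages of our losses do satisfy. Rudomanov et al. (2026b) study the number of component evaluations needed for finite sums. Our question concerns communication rounds and local steps.

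Our exponent comes from the same balance as in ball-oracle acceleration (Carmon et al., 2020b). Our update (2) is the momentum damping of Carmon et al. (2022).

**Federated Learning.** Algorithms with local steps under relaxed smoothness were given by Liu et al. (2022), Crawshaw et al. (2023a,b) and Demidovich et al. (2024), for nonconvex losses. Crawshaw et al. (2023b) also prove a lower bound for one pooled method, clipped minibatch SGD. For smooth losses, drift correction (Karimireddy et al., 2020; Mishchenko et al., 2022) can match accelerated pooled methods. Lower bounds limit further gains without similarity (Arjevani & Shamir, 2015; Woodworth et al., 2020; Patel et al., 2024). For nonsmooth Lipschitz losses, local computation is known to save communication (Scaman et al., 2018; Lan et al., 2020). Those results use a global gradient bound and have sublinear rates.

## 3 Problem Setup and Preliminaries

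**Notations.** We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, starting from $x_0=0$. The minimizer is $x^*$, and $f^*=f(x^*)$. Norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants.

**Definition 1.** A $C^2$ function $h$ is $(L_0,L_1)$-smooth if $\|\nabla^2h\|\le L_0+L_1\|\nabla h\|$ everywhere.

**Assumption 1.**

(i) Each $f_i$ is $\mu$-strongly convex and $(L_0,L_1)$-smooth, with $\mu,L_1>0$.

(ii) $f(0)-f^*\le\Delta$.

(iii) A query by client $i$ at $x$ returns an unbiased estimate of $\nabla f_i(x)$ whose error has norm at most $\sigma$. Each query uses independent randomness.

(iv) $\|\nabla f_i(x^*)\|\le\kappa$ for all $i$.

**Remark.** Apart from strong convexity, (i)–(iii) follow Crawshaw et al. (2023a). They also require $\|\nabla f_i\|\le\kappa+\rho\|\nabla f\|$ everywhere. Condition (iv) is that inequality at the single point $x^*$.

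**Definition 2.** In each round of a *federated algorithm*, every client makes $I$ queries in sequence. A query may depend on shared randomness, on all answers from earlier rounds, and on the client's own earlier answers. In each round of a *pooled method*, $I$ points are chosen from the earlier answers and shared randomness, and the exact $f$ and $\nabla f$ at these points are returned. An algorithm *finds an $\epsilon$-solution* if its output satisfies $\|\hat x-x^*\|\le\epsilon$ with probability at least $3/4$ on every instance.

Pooled methods with $I=1$ are exactly the centralized first-order methods for $f$. In lower bounds, we assume that queries and outputs lie in a ball whose radius is arbitrary but independent of $d$, and we take $d$ large. ESCAPE has this property.

Our bounds use
$$Q=\frac{L_0+L_1(\kappa+\sigma)}{\mu},\qquad Q_0=\frac{L_0+L_1\kappa}{\mu},\qquad P=\frac{L_1^2\Delta}{\mu}.\tag{1}$$
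Evaluating Definition 1 at the minimizer of $f_i$ shows that $\mu\le L_0$, so $Q\ge Q_0\ge1$.

**Normalization.** We describe and analyze the algorithm after replacing $f_i(x)$ by $\frac{L_1^2}{\mu Q}f_i(x/L_1)$. In these units,
$$\|\nabla^2f_i\|\le1+\|\nabla f_i\|,\qquad \kappa,\sigma\le1,\qquad\mu=1/Q,\qquad\Delta=P/Q.$$
We put $D=8Q+8NP$, $\Lambda=\log D$ and $n=\lceil I\Lambda\rceil$.

## 4 Algorithm and Analysis

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** Clipping is useful because large curvature comes with a large gradient, so a short step still makes progress. Averaging destroys this link. For $f_\pm(x,z)=e^{h(x)\pm z}$ at $z=0$, the large $z$-derivatives cancel and the curvatures add. Each client sees a slope that it can descend quickly, while the average sees a narrow valley. Correcting local gradients towards the global gradient passes this harder problem on to every client.

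The clients must therefore be allowed to move apart. This raises three difficulties. Their disagreement must not bias the solution. One client on a steep slope must not delay all the others. Finally, weights chosen from noisy gradients are correlated with the noise, which obstructs linear speedup.

**Algorithm Design.** Each client keeps its own model $x_i$, and all clients share one momentum point $v$. There are three ingredients.

1. *Episodic separation.* A client with a small gradient is *calm* and follows an averaged step. A client with a large gradient is *steep* and takes local steps on its own loss, with no correction.
2. *Clipped acceleration.* The server and the steep clients scale the entire accelerated update by a factor $\gamma\in(0,1]$. Given a parameter $\theta$, a proposed point $x'$ and a direction $p$, the update is
$$x^+=\frac{(1-\gamma)x+\gamma(1+\theta)x'}{1+\gamma\theta},\qquad v^+=v-\gamma\theta Ap,\qquad A^+=(1+\gamma\theta)A.\tag{2}$$
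3. *Resampling.* Gradients are drawn again after their weights are fixed. EPISODE similarly uses independent samples for its clipping decision and its local steps.

**Algorithm 1 (ESCAPE).** Set $x_i=0$ for all $i$, and $K=\lceil\log_2(16P/\epsilon^2)\rceil$. For stages $k=0,\dots,K-1$:

1. Set $F=2^{-k}\Delta$, $A=Q$, $v=\frac1N\sum_ix_i$, and
$$\frac1\theta=320\sqrt Q+\frac{4(QF)^{1/3}}{I}+\frac{80Q\sigma^2}{NnF}.$$
2. While $A<8Q$, perform one *iteration*:
   - Each client runs Algorithm 2 at $y_i=(x_i+\theta v)/(1+\theta)$.
   - Average the replies: $s=\frac1N\sum_is_i$, $\ \hat g=\frac1N\sum_i\hat g_i$, $\ \hat q=\frac1N\sum_{i\text{ calm}}\hat g_i$.
   - Set $\eta=2\theta^2A$ and $\gamma=\min\{1,I^3/(4\eta s)\}$, with $\gamma=1$ if $s=0$. Calm clients set $x_i'=y_i-\eta\hat q$.
   - Update all $x_i$, $v$ and $A$ by (2), with proposals $x_i'$ and $p=\hat g$.
   - Project $v$ onto $\{\|v\|\le D\}$. Reset to $0$ every $x_i$ with $\|x_i\|>D$.

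After the last stage, output $\frac1N\sum_ix_i$.

**Algorithm 2 (client $i$, input $y$).** The variables $x,v,A,\gamma$ here are private to the client.

1. Draw a gradient $\tilde g$ at $y$. If $\|\tilde g\|\le48$, the client is calm: set $s_i=0$, give $y$ weight $1$, and go to line 5. Otherwise it is steep.
2. Set $x=0$, $v=y$, $A=D^{-2}$, $\lambda=0$ and $\vartheta=1/(256I)$.
3. While $A<1$ and fewer than $I$ steps have had $\gamma<1$:
   - Draw a gradient $p$ at $z=(x+\vartheta v)/(1+\vartheta)$.
   - If $\|p\|<10$, set $p=0$, $x'=z$ and $\gamma=1$. Otherwise set $x'=z-\frac{p}{4\|p\|}$ and $\gamma=\min\{1,\frac{32I}{\vartheta A\|p\|}\}$.
   - Record $b_z=\gamma\vartheta A$, add $b_z\|p\|$ to $\lambda$, and apply (2) with parameter $\vartheta$.
4. Set $t=24/\|\tilde g\|$ and
$$x_i'=(1-t)x+t\Big(y-\frac{\tilde g}{4\|\tilde g\|}\Big),\qquad s_i=1+\frac{\|v-y\|^2+2I\lambda}{4A}.$$
Give $y$ weight $t$ and each visited $z$ weight $(1-t)b_z/A$.
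5. At each point of weight $\pi$, average $\lceil\pi n\rceil$ fresh gradients. Let $\hat g_i$ be the weighted sum of these averages. Send $s_i$ and $\hat g_i$.

### 4.2 Main Results

The results are stated in the original units.

**Theorem 1.** Suppose Assumption 1 holds and $0<\epsilon\le\sqrt{\Delta/\mu}$. For all $N,I\ge1$, ESCAPE finds an $\epsilon$-solution within
$$R=O\Big(\Lambda\sqrt Q\,\log\frac{2\Delta}{\mu\epsilon^2}+\frac{\Lambda P^{1/3}}{I}+\frac{\sigma^2}{NI\mu^2\epsilon^2}\Big)$$
rounds, where $\Lambda=\log(8Q+8NP)$.

**Theorem 2.** Let $N$ be even, $L_0\ge2\mu$, $P\ge C$ and $0<\epsilon\le c\min\{1/L_1,\ \kappa/(\mu\sqrt{Q_0})\}$. Every federated algorithm that finds an $\epsilon$-solution under Assumption 1 needs
$$R\ge c\Big(\sqrt{Q_0}+\frac{P^{1/3}}{I\log P}+\frac{\sigma^2}{NI\mu^2\epsilon^2}\Big).$$
The first two terms hold even with exact gradients and function values.

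**Theorem 3.** Let $N$ be even, $L_0\ge2\mu$, $P\ge C$ and $0<\epsilon\le c/L_1$. Every pooled method that finds an $\epsilon$-solution under Assumption 1 needs
$$R\ge c\sqrt P/\log P,$$
for every $I$ and even if $\kappa=\sigma=0$. A pooled method without clipping attains $R=O\big(\sqrt{Q_0+P}\,\log\frac{2\Delta}{\mu\epsilon^2}\big)$.

**Remark 1.** If $\sigma\le\kappa+L_0/L_1$, then $Q\le2Q_0$, and Theorems 1 and 2 determine the minimax complexity up to logarithms. For larger noise they differ by an additive $\widetilde O(\sqrt{L_1\sigma/\mu})$.

**Remark 2.** Take $\sigma=0$. The following gains occur when $P\gg Q$, that is, when the initial gap is far above $(L_0+L_1\kappa)/L_1^2$.

1. With $I=1$, ESCAPE uses $\widetilde O(\sqrt Q+P^{1/3})$ gradients per client. Every centralized first-order method needs $\widetilde\Omega(\sqrt P)$ gradients of $f$. EPISODE needs $RI=\widetilde\Omega(\sqrt P)$ as well (Appendix D.3).
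2. With $I\ge P^{1/3}/\sqrt Q$, ESCAPE uses $\widetilde O(\sqrt Q)$ rounds. For fixed $N$, $Q$ and $L_1\epsilon$, this is $O(\log^2P)$, against $\Omega(\sqrt P/\log P)$ for pooled methods.
3. Let $L_0\asymp\mu$ and $\kappa\asymp\sqrt{\mu\Delta}$, so that a client's own minimizer may be as far from $x^*$ as the initial point is. The optimal round counts are then $\widetilde\Theta(P^{1/2})$ for pooled methods, $\widetilde\Theta(P^{1/3})$ with one local step, and $\widetilde\Theta(P^{1/4})$ with many.

In the nonconvex setting of Crawshaw et al. (2023a), a heterogeneity bound at the minimizer is not enough.

**Proposition 1.** Remove strong convexity from Assumption 1. Let $N$ be even, $\kappa=\sigma=0$ and $0<\epsilon\le\min\{L_0/L_1,\ cL_1\Delta\}$. For every $I$, finding $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$ with probability $3/4$ requires $\exp(cL_1\Delta/\epsilon)$ rounds.

### 4.3 Proof Sketch of Theorem 1

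For $X=(x_1,\dots,x_N)$ with mean $\bar x$, define
$$\Psi(X)=\min_z\frac1N\sum_i\|x_i-z\|,\qquad\Phi(X)=\frac1N\sum_if_i(x_i)+\Psi(X).$$
The penalty $\Psi$ is a seminorm, and it is unchanged when all clients move by the same vector. It appears only in the analysis. The first lemma says that it is an exact penalty.

**Lemma 1.** $\Phi(X)-f^*\ge\frac\mu2\|\bar x-x^*\|^2$ for all $X$.

The central step shows that a steep client pays for its own displacement and has a surplus $s_i$ that controls its reply.

**Lemma 2.** If $\|y\|\le D$, Algorithm 2 makes $O(I\Lambda)$ queries. Let $g_i$ be the mean of $\hat g_i$ given lines 1–4. Given those lines, $\mathbb E\|\hat g_i-g_i\|^2\le\sigma^2/n$. For a steep client there is, almost surely, an affine function $m_i\le f_i$ with gradient $g_i$ such that
$$m_i(y)\ge f_i(x_i')+\|x_i'-y\|+1+s_i,\qquad\|g_i\|\le40\sqrt{s_i}+\frac{s_i}{I^{3/2}}.\tag{3}$$

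The last bound is concave in $s_i$. It therefore survives averaging over clients, although relaxed smoothness does not. This gives a descent inequality for
$$E=A(\Phi(X)-f^*)+\tfrac12\|v-x^*\|^2.$$

**Lemma 3.** Conditionally on the past, each iteration of Algorithm 1 satisfies
$$\mathbb E\Big[E^++\frac{I^3}{16\theta^2}\mathbf 1(\gamma<1)-\frac{20\theta Q\sigma^2}{Nn}(A^+-A)\Big]\le E.$$

An unclipped iteration multiplies $A$ by $1+\theta$, so a stage has $O(1/\theta)$ of them. A clipped iteration uses up order $I^3/\theta^2$ of a potential that starts at $O(P)$. The two counts balance at $1/\theta\asymp P^{1/3}/I$. Appendices A–C give the full proof.

## 5 Conclusion

We determined the round complexity of strongly convex FL under relaxed smoothness, up to logarithms, for noise below the clipping threshold. Local steps help without similarity between clients, and access to the individual losses is polynomially more powerful than access to their average. The results are theoretical, and ESCAPE needs bounds on the problem parameters. The optimal dependence on very large noise remains open, as does the case where only the average is strongly convex.

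## A Preliminaries

Appendices A–C use the normalization of Section 3. Let
$$V_i(x)=f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle.$$
Then $V_i(x)\ge\frac\mu2\|x-x^*\|^2$ and $\frac1N\sum_iV_i=f-f^*$.

**Lemma 4.** For all $i$ and $x$:

(a) On the ball of radius $1/2$ around $x$, we have $1+\|\nabla f_i\|\le2(1+\|\nabla f_i(x)\|)$. Hence, for $\|w\|\le1/2$,
$$f_i(x+w)\le f_i(x)+\langle\nabla f_i(x),w\rangle+(1+\|\nabla f_i(x)\|)\|w\|^2.$$

(b) $1+\|\nabla f_i(x)\|\le4+4V_i(x)$.

(c) If $\|p-\nabla f_i(x)\|\le1$ and $\|p\|\ge10$, then $f_i\big(x-\frac p{4\|p\|}\big)+\frac14\le f_i(x)-\frac{\|p\|}8$.

(d) $\|x^*\|\le D$ and $f_i(0)-\min f_i+D\le D^2$. If $\|x\|\ge D$, then $f_i(x)\ge f_i(0)+\|x\|$.

*Proof.* (a) By Grönwall's inequality, $1+\|\nabla f_i\|$ grows by a factor of at most $e^{1/2}<2$ along a segment of length $1/2$. This also bounds the Hessian, so Taylor's theorem applies.

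(b) Let $r=\|\nabla V_i(x)\|$, so that $1+\|\nabla f_i(x)\|\le2+r$. Apply (a) with $w=-\nabla V_i(x)/(4+2r)$. Since $V_i(x+w)\ge0$, we get $4V_i(x)\ge r^2/(2+r)\ge r-2$.

(c) By (a), the step lowers $f_i$ by at least $\frac{\|p\|-1}4-\frac{\|p\|+2}{16}\ge\frac{\|p\|}8+\frac14$.

(d) By (b), $1+\|\nabla f_i(0)\|\le4+4N\Delta=\mu D/2$. Strong convexity gives $\|x^*\|\le D/2$ and $f_i(0)-\min f_i\le\mu D^2/8$, and we have $\mu\le1$ and $D\ge8$. It also gives $f_i(x)\ge f_i(0)+\|x\|+\frac\mu2\|x\|(\|x\|-D)$. ∎

**Lemma 5.** Let $h$ be convex and let $m\le h$ be affine. Let $y=(x+\theta v)/(1+\theta)$, and suppose $m(y)\ge h(x')+\tau$ for some $\tau\in\mathbb R$. With $b=\gamma\theta A=A^+-A$, update (2) satisfies
$$A^+h(x^+)\le Ah(x)+b\,m(v)-\gamma(1+\theta)A\tau,$$
$$\tfrac12\|v^+-u\|^2=\tfrac12\|v-u\|^2-b\langle p,v-u\rangle+\tfrac12b^2\|p\|^2\quad\text{for all }u.$$

*Proof.* By convexity, $A^+h(x^+)\le(1-\gamma)Ah(x)+\gamma(1+\theta)A(m(y)-\tau)$. Also $(1+\theta)m(y)=m(x)+\theta m(v)\le h(x)+\theta m(v)$. The second line is an expansion of the square. ∎

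## B Proof of Lemmas in Section 4.3

### B.1 Proof of Lemma 1

Let $z$ attain the minimum in $\Psi(X)$. Since $\sum_i\nabla f_i(x^*)=0$ and $\kappa\le1$,
$$\frac1N\sum_if_i(x_i)-f^*=\frac1N\sum_i\big[V_i(x_i)+\langle\nabla f_i(x^*),x_i-z\rangle\big]\ge\frac\mu2\|\bar x-x^*\|^2-\Psi(X).\qquad∎$$

### B.2 Proof of Lemma 2

A step with $\gamma=1$ multiplies $A$ by $1+\vartheta$, so there are $O(I\log D)$ such steps. There are at most $I$ other steps. The weights sum to at most $1$. Hence line 5 makes $O(I\Lambda)$ queries and has variance at most $\sum\pi^2\sigma^2/(\pi n)\le\sigma^2/n$.

Now consider a steep client. Put $h=f_i+\|\cdot-y\|$, and let $\ell_z$ be the tangent of $f_i$ at $z$. Let $\lambda$ denote its final value. This is the length of the path of $v$, so $\|v-y\|\le\lambda$ at every step.

**One step.** Choose $e$ with $\|e\|\le1$ and $\langle e,z-y\rangle=\|z-y\|$. Then $m=\ell_z+\langle e,\cdot-y\rangle$ satisfies $m\le h$, and
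$$m(z)=h(z)\ge h(x')+\|p\|/8.$$
This is Lemma 4(c) if $p\ne0$, and it is trivial otherwise. In both cases $\|\nabla f_i(z)-p\|\le11$, so
$$m(v)\le\ell_z(y)+\langle p,v-y\rangle+12\lambda.$$
We also have $\gamma A\|p\|/8=32Ib_z\|p\|$ and $b_z\|p\|\le32I$. By Lemma 5 with $u=y$, the quantity $Ah(x)+\frac12\|v-y\|^2$ increases by at most
$$b_z\ell_z(y)+12b_z\lambda-16Ib_z\|p\|.$$

**Summing.** From now on, $x,v,A$ are the final values and $w=\|v-y\|$. Define
$$m_0=\frac1A\Big(D^{-2}\min f_i+\sum_zb_z\ell_z\Big).$$
This is an affine minorant of $f_i$, because $A=D^{-2}+\sum_zb_z$. Since $y-v$ is the sum of the vectors $b_zp$, we have $\|\nabla m_0\|\le w/A+11$.

Lemma 4(d) gives $D^{-2}h(0)\le D^{-2}\min f_i+1$. Also $12A\le12(1+\vartheta)\le13I$. Summing over the steps therefore gives
$$Ah(x)+\tfrac12w^2+3I\lambda\le1+Am_0(y).\tag{4}$$

Let $s_0=(w^2/2+I\lambda)/A$, so that $s_i=1+s_0/2$. The loop ends in one of two ways.

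- If $A\ge1$, then (4) gives $m_0(y)\ge h(x)+s_0-1$. Moreover $w/A\le\sqrt{2s_0}$.
- If $I$ steps were clipped, then $\lambda\ge32I^2$, and (4) gives $m_0(y)\ge h(x)+s_0$. Moreover $As_0\ge w^2/2+32I^3\ge8wI^{3/2}$.

In both cases,
$$m_0(y)\ge h(x)+s_0-1,\qquad w/A\le2\sqrt{s_i}+s_i/I^{3/2}.$$

**Mixing.** Let $m_i=(1-t)m_0+t\ell_y$. It is an affine minorant of $f_i$ with gradient $g_i$. By Lemma 4(c),
$$\ell_y(y)\ge h\Big(y-\frac{\tilde g}{4\|\tilde g\|}\Big)+\frac{\|\tilde g\|}8.$$
Using the convexity of $h$, together with $t<1/2$ and $t\|\tilde g\|=24$, we obtain
$$m_i(y)\ge h(x_i')+s_0/2-1+3=h(x_i')+1+s_i.$$
Finally, $\|g_i\|\le w/A+11+t(\|\tilde g\|+1)\le w/A+36$. Since $s_i\ge1$, this proves (3). ∎

### B.3 Proof of Lemma 3

The projection and the resets ensure $\|y_i\|\le D$. By Lemma 4(d) they do not increase $E$, since resetting $x_i$ raises $\Psi$ by at most $\|x_i\|/N$. We may therefore analyze the iteration without them. Since $A<8Q$, we have $\eta\le1/6400$.

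Let $g=\frac1N\sum_ig_i$ and $q=\frac1N\sum_{i\text{ calm}}g_i$. For a calm client, let $m_i$ be the tangent of $f_i$ at $y_i$, whose gradient is $g_i$. Such a client has $\|g_i\|\le49$, so $\|\hat q\|\le50$ and $\|\eta\hat q\|\le1/2$. Lemma 4(a) gives
$$f_i(x_i')\le m_i(y_i)-\eta\langle g_i,\hat q\rangle+\tfrac\eta2\|\hat q\|^2\qquad(i\text{ calm}).$$
Write $Y=(y_i)_i$ and $X'=(x_i')_i$. Comparing $X'$ with the translate of $Y$ by $-\eta\hat q$ gives
$$\Psi(X')\le\Psi(Y)+\frac1N\sum_{i\text{ steep}}\big(\|x_i'-y_i\|+1\big).$$

Choose a linear functional $\psi\le\Psi$ with $\psi(Y)=\Psi(Y)$. It vanishes on the subspace of vectors $(u,\dots,u)$, because $\Psi$ does. The affine function $m(U)=\frac1N\sum_im_i(u_i)+\psi(U)$ is a minorant of $\Phi$. By (3) and the last two displays,
$$m(Y)\ge\Phi(X')+\tau,\qquad\tau=s+\tfrac\eta2\|q\|^2-\tfrac\eta2\|\hat q-q\|^2.$$
Moreover, $m(v,\dots,v)\le f^*+\langle g,v-x^*\rangle$. Apply the first line of Lemma 5 to $\Phi$, and the second with $u=x^*$. This gives
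$$E^+\le E-\gamma(1+\theta)A\tau+b\langle g-\hat g,v-x^*\rangle+\tfrac12b^2\|\hat g\|^2.$$

Let $\mathbb E'$ be the expectation over line 5 of Algorithm 2 only. The quantities $s,\gamma,b,g,q$ are fixed before that line. The estimates $\hat g$ and $\hat q$ are unbiased, each with variance at most $\varsigma^2=\sigma^2/(Nn)$.

Now use $\|g\|^2\le2\|q\|^2+2\|g-q\|^2$ and $b^2=\gamma^2A\eta/2$. The terms in $\|q\|^2$ have a nonpositive sum, so
$$\mathbb E'E^+\le E-\gamma A\Big(s-\frac{\gamma\eta}2\|g-q\|^2\Big)+\frac54\gamma A\eta\varsigma^2.$$
By (3) and Jensen's inequality, $\|g-q\|\le40\sqrt s+s/I^{3/2}$. Therefore
$$\frac{\gamma\eta}2\|g-q\|^2\le1600\eta s+\frac{\gamma\eta s^2}{I^3}\le\frac s2.$$
If $\gamma<1$, then $\gamma As/2=I^3/(16\theta^2)$. Finally, $\frac54\gamma A\eta=\frac52\theta Ab\le20\theta Qb$. Taking the expectation over the rest of the iteration proves the lemma. ∎

## C Proof of the Upper Bounds

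### C.1 Proof of Theorem 1

Suppose a stage starts with $\mathbb E[\Phi(X)-f^*]\le F$, as the first stage does. By Lemma 1, it starts with $\mathbb EE\le2QF$.

During the stage, $A$ increases by at most $8Q$. The noise terms of Lemma 3 therefore sum to at most $160\theta Q^2\sigma^2/(Nn)\le2QF$.

The stage has at most $\lceil\log8/\log(1+\theta)\rceil\le3/\theta$ unclipped iterations. Let $J$ be the number of clipped ones. Sum Lemma 3 over the first $j$ iterations, stopping early if the stage ends, and let $j\to\infty$. Since $E\ge0$, this shows that $\mathbb EJ<\infty$, so the stage ends almost surely. By Fatou's lemma, at its end
$$8Q\,\mathbb E[\Phi(X)-f^*]+\frac{I^3}{16\theta^2}\,\mathbb EJ\le4QF.$$
Thus $\mathbb E[\Phi(X)-f^*]\le F/2$, which continues the induction. Also $\mathbb EJ\le64QF\theta^2/I^3\le1/\theta$.

After $K$ stages, Lemma 1 gives $\mathbb E\|\bar x-x^*\|^2\le2^{1-K}P\le\epsilon^2/8$. Every stage has $F>\epsilon^2/(16Q)$. Summing the geometric series, the expected number of iterations is at most
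$$\sum_{\text{stages}}\frac4\theta=O\Big(K\sqrt Q+\frac{P^{1/3}}I+\frac{Q^2\sigma^2}{Nn\epsilon^2}\Big).$$
Stop the algorithm if it exceeds eight times this bound. By two applications of Markov's inequality, with probability at least $3/4$ it finishes in time and $\|\bar x-x^*\|\le\epsilon$.

By Lemma 2, each iteration takes $O(\Lambda)$ rounds, and $n\ge I\Lambda$. The quantities $P$, $Q$, $\Delta/(\mu\epsilon^2)$ and $\sigma/(\mu\epsilon)$ do not depend on the units, so the theorem follows. ∎

### C.2 The Upper Bound in Theorem 3

Normalize with $\sigma=0$, so that $Q=Q_0$. Start each stage with $A=Q$ and $v=x$. Until $A\ge8Q$, apply (2) with
$$\gamma=1,\qquad1/\theta=16\sqrt{Q+2P},\qquad y=\frac{x+\theta v}{1+\theta},\qquad p=\nabla f(y),\qquad x'=y-\theta^2Ap.$$
Let $E=A(f(x)-f^*)+\frac12\|v-x^*\|^2$, and suppose $E\le2Q\Delta$, as holds initially. Then $f(x)-f^*\le2\Delta$ and $\|v-x\|\le4\sqrt P$, so $\|y-x\|\le1/4$.

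By Lemma 4(a) and (b), both $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $H=8+16\Delta$ within distance $1/2$ of $x$. Since $\theta^2A\le1/(4H)$, the point $x'$ lies in this ball, and $f(x')\le f(y)-\frac12\theta^2A\|p\|^2$. Lemma 5 then gives $E^+\le E$. Each stage thus divides the gap by at least $4$ in $O(1/\theta)$ rounds. ∎

## D Proof of the Lower Bounds

The constructions combine the max function of Nemirovski & Yudin (1983), the split chain of Arjevani & Shamir (2015) and the random directions of Woodworth & Srebro (2016). Lemma 7 embeds them in the relaxed-smooth class.

For Theorems 2 and 3, rescale so that $\mu=1$ and $L_1=16$. Then $L_0\ge2$, $\Delta=P/256$, $Q_0=L_0+16\kappa$ and $\epsilon\le c$. Below, $T$ is an integer larger than an absolute constant.

### D.1 Auxiliary Lemmas

Let $u_1,\dots,u_{T+1}$ be uniformly random orthonormal vectors, orthogonal to a fixed unit vector $u_0$. Write $\xi_j=\langle u_j,x\rangle$. Given $\beta>0$, say that $x$ has *level $j$* if $|\xi_l|\le\beta$ for all $l>j$. We treat the output as a last query.

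**Lemma 6.** Suppose each query $q$ is assigned fixed integers $j_q\le j_q'$ with two properties:

- At points of level $j_q$, the answer to $q$ equals a fixed function of the point and of $u_1,\dots,u_{j_q'}$.
- If $q$ may depend on the answer to $q'$, then $j'_{q'}\le j_q$.

Then, for large $d$, with probability at least $1/2$ every query $q$ has level $j_q$.

*Proof.* Run the algorithm with all answers given by the fixed functions. By induction, query $q$ depends only on the algorithm's randomness and on $u_1,\dots,u_{j_q}$. Given these, each later $u_l$ is uniform on the unit sphere of a subspace of dimension at least $d-T-1$. Queries are bounded, so $\Pr(|\xi_l|>\beta)\to0$ as $d\to\infty$. A union bound shows that all queries have their assigned levels with probability at least $1/2$. On this event the run coincides with the true run. ∎

If this event forces failure, then some fixed choice of the $u_j$ makes the algorithm fail with probability at least $1/2$.

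Let $\omega(s)=e^s-1-s$ for $s\ge0$, and $\omega(s)=0$ otherwise. Then $\omega\in C^1$ and
$$\omega'\le2\omega+1,\qquad\delta\,\omega\big(2+\log(1/\delta)\big)\ge2\quad\text{for }0<\delta\le1.\tag{5}$$

**Lemma 7.** (a) Let $0<\delta\le1$ and $w=2+\log(1/\delta)$. There is a convex $C^2$ function $S$ that is constant on $(-\infty,-w]$, equals $s$ for $s\ge0$, and satisfies
$$0\le S'\le1,\qquad S''\le2S'+\delta,\qquad S(s)\ge\max\{s,-w\}.$$

(b) Let $B\ge1$ and $\delta=1/(16B)$. Let $g$ be convex and $C^2$, with $\|\nabla g\|\le4$, $\|\nabla^2g\|\le8\|\nabla g\|$ and $g(a)\le-w$. Then
$$\phi_{a,g}(x)=\tfrac12\|x-a\|^2+B\,S(g(x))$$
is $1$-strongly convex and $(2,16)$-smooth, and its minimizer is $a$.

*Proof.* (a) Let $\tau(r)=r-r^2/4$ on $[0,2]$, and $\tau(r)=1$ for $r\ge2$. Set $S(0)=0$ and $S'(s)=\tau(r)$ with $r=\delta\omega(s+w)$. By (5), $S'=1$ for $s\ge0$. By (5) and the concavity of $\tau$,
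$$S''\le\tau'(r)(2r+\delta)\le2\tau(r)+\delta.$$
The remaining properties are immediate.

(b) The function $G=BS(g)$ is convex and is minimized at $a$. So $\langle\nabla G(x),x-a\rangle\ge0$, and hence $\|\nabla\phi_{a,g}\|\ge\|\nabla G\|=BS'\|\nabla g\|$. Moreover,
$$\|\nabla^2G\|\le B(2S'+\delta)\|\nabla g\|^2+8BS'\|\nabla g\|\le1+16\|\nabla G\|.\qquad∎$$

Next, fix $\alpha>0$ and set $\beta=\alpha/(64T)$. Let $\chi$ be the even $C^2$ function that vanishes on $[-2\beta,2\beta]$ and whose second derivative on $[0,\infty)$ is the symmetric triangle of area $1$ over $[2\beta,6\beta]$. Then $\chi$ is convex and nonnegative, and
$$|s|-4\beta\le\chi(s)\le|s|,\qquad|\chi'|\le1,\qquad\chi\chi''\le1.$$
Put $\zeta_1=(\xi_1-\alpha)/\sqrt T$ and $\zeta_j=\xi_j-\xi_{j-1}$ for $2\le j\le T$. For $J\subseteq\{1,\dots,T\}$, define
$$W_J(x)=\Big(1+\sum_{j\in J}\chi(\zeta_j)^2\Big)^{1/2}-1,\qquad W=W_{\{1,\dots,T\}}.$$

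**Lemma 8.** (a) $W_J$ is convex and nonnegative, with $\|\nabla W_J\|\le2$ and $\|\nabla^2W_J\|\le8$.

(b) At a point of level $j$, its value and gradient depend only on the point and on $u_1,\dots,u_{j+1}$. If $j+1\notin J$, they do not involve $u_{j+1}$ either.

(c) Let $r(x)=\max_{1\le l\le T}|\xi_l-\alpha|$. If $r(x)\ge\alpha/2$, then $W(x)\ge\sqrt{1+r(x)^2/(4T)}-1$.

*Proof.* (a) The Euclidean norm of a vector of nonnegative convex functions is convex. As a function of $\zeta$, $W_J$ has gradient norm at most $1$ and Hessian norm at most $\sup(\chi'^2+\chi\chi'')\le2$. The map $x\mapsto\zeta$ is affine and $2$-Lipschitz.

(b) At level $j$, we have $|\zeta_l|\le2\beta$ for all $l\ge j+2$.

(c) By the triangle and Cauchy–Schwarz inequalities,
$$r\le\sqrt T|\zeta_1|+\sum_{j\ge2}|\zeta_j|\le\sqrt{2T}\,\|\chi(\zeta)\|+8\beta T.$$
Since $8\beta T=\alpha/8\le r/4$, this gives $\|\chi(\zeta)\|\ge r/(2\sqrt T)$. ∎

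### D.2 Proof of Theorem 2

It suffices to prove each term separately.

**The local computation term.** Let $\Omega(s)=\int_0^s\omega$, so that $0\le\Omega\le\omega$. Let $b=2+\log T$, and define the convex function
$$M(y)=\min_t\Big\{t+\frac1T\sum_{j=1}^T\Omega(y_j-t)\Big\},\qquad y\in\mathbb R^T.$$
The minimizing $t$ is the unique solution of $\sum_j\omega(y_j-t)=T$. It is $C^1$ in $y$ by the implicit function theorem. By (5), $\max_jy_j-b<t<\max_jy_j$. Hence
$$\max_jy_j-b\le M(y)\le\max_jy_j+1,$$
and entries at least $b$ below the maximum affect neither $M$ nor $\nabla M$.

The gradient $p=\nabla M$ is the probability vector $p_j=\omega(y_j-t)/T$. Differentiating it and using (5),
$$\|\nabla^2M\|\le\max_j\omega'(y_j-t)/T\le2\|p\|_\infty+1/T\le3\|p\|.$$

Take $\beta=1$, $\alpha=6bT$, $B=2\alpha T$ and $a=-\alpha\sum_{j=1}^Tu_j$. Define
$$H(x)=M\big((\xi_j+2b(T+1-j))_{j=1}^T\big),\qquad g(x)=H(x)+\frac{\langle a,x\rangle}B=H(x)-\frac1{2T}\sum_{j=1}^T\xi_j.$$
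Since $\|a\|/B=1/(2\sqrt T)\le\|p\|/2$, we have $\|p\|/2\le\|\nabla g\|\le3/2$. Also $g(a)\le1-bT\le-w$, because $w=O(\log T)$. So Lemma 7(b) applies. Give every client the loss $\phi_{a,g}$, with exact answers.

At a point of level $j<T$, we have $g\ge\frac12\max_{1\le l\le T}\xi_l+b\ge0$. Therefore, at such a point,
$$\phi_{a,g}=\tfrac12\|x\|^2+\tfrac12\alpha^2T+BH,\qquad\nabla\phi_{a,g}=x+B\nabla H.$$
The arguments of $M$ with index $l\ge j+2$ are at least $2b-2\ge b$ below the argument with index $j+1$. So the answer involves only $u_1,\dots,u_{j+1}$.

The initial gap is at most $\frac12\alpha^2T+B(2bT+1+w)=O(T^3\log^2T)$. We may thus take $T\asymp P^{1/3}/\log P$.

Suppose $RI<T$. Assign $j_q=(k-1)I+l-1$ and $j_q'=j_q+1$ to the $l$-th query of each client in round $k$, and assign $RI$ to the output. By Lemma 6, with probability at least $1/2$ the output has $|\xi_T|\le1$. It is then at distance at least $\alpha-1>\epsilon$ from $x^*=a$. Hence $RI\ge T$. In particular $R\ge1$, which covers the other two terms whenever they are bounded by a constant.

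**The term $\sqrt{Q_0}$.** Let $B=Q_0/128$, $T=\lfloor\sqrt{B/96}\rfloor$, $\alpha=8\epsilon/\sqrt T$ and $\beta=\alpha/(64T)$. Let $J_i$ be the set of indices in $\{1,\dots,T\}$ with the same parity as $i$. Consider
$$\bar f=\tfrac12\|x\|^2+\tfrac B2(W_{J_1}+W_{J_2}).$$
At $\alpha\sum_{j=1}^Tu_j$, its value is $\alpha^2T/2=32\epsilon^2$. If $r(x)\ge\alpha/2$, then $W_{J_1}+W_{J_2}\ge W$ and Lemma 8(c) give
$$\bar f(x)\ge\frac{B\alpha^2}{96T}\ge\alpha^2T.$$
So the minimizer $x^*$ of $\bar f$ has $\xi_l>\alpha/2$ for all $1\le l\le T$. It also satisfies $\|x^*\|\le8\epsilon$ and $BW_{J_i}(x^*)\le64\epsilon^2$. Further, $\bar f(0)\le B\alpha^2/(4T)=O(\epsilon^2)\le\Delta$.

Since $L_0+16\kappa=128B$, one of the following two cases holds.

*Case $L_0\ge64B$.* Take $f_i=\frac12\|x\|^2+BW_{J_i}$, which is $L_0$-smooth. Then $f=\bar f$. A nonnegative $8$-smooth function satisfies $\|\nabla W_J\|^2\le16W_J$. So $\|\nabla f_i(x^*)\|\le8\epsilon+32\epsilon\sqrt B\le\kappa$, by the condition on $\epsilon$.

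*Case $\kappa\ge4B$.* Take $f_i=\phi_{a_i,g_i}$ with
$$g_i=W_{J_i}+(-1)^i\xi_0,\qquad a_i=-(-1)^i(w+1)u_0.$$
Lemma 7(b) applies, because $1\le\|\nabla g_i\|\le3$ and $g_i(a_i)=W_{J_i}(0)-w-1\le-w$. Since $S(s)\ge s$, we have $f\ge\bar f+(w+1)^2/2$, with equality when $\xi_0=0$. So $f$ has the same minimizer and initial gap as $\bar f$. Finally, $\|\nabla f_i(x^*)\|\le8\epsilon+w+1+3B\le\kappa$.

Now suppose $R\le T/2$. In round $k$, assign to all queries of client $i$ the value $j_q=j_q'\in\{k-1,k\}$ with $j_q+1\notin J_i$. By Lemmas 6 and 8(b), the output has level $R$ with probability at least $1/2$. Its distance from $x^*$ is then at least $(\alpha/4)\sqrt{T/2}>\epsilon$. Hence $R>T/2\ge c\sqrt{Q_0}$.

**The statistical term.** We may assume $\epsilon\le\sigma/8$. On $\mathbb R$, let $f_i(x)=\frac12(x-a)^2$ with $a=\pm2\epsilon$. A query returns $x-Y$, where $Y\in\{\pm\sigma/2\}$ has mean $a$. The Kullback–Leibler divergence between the two laws of $Y$ is $O(\epsilon^2/\sigma^2)$. An $\epsilon$-solution identifies the sign of $a$ with probability at least $3/4$. By Pinsker's inequality, $NIR\ge c\sigma^2/\epsilon^2$. ∎

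### D.3 The Lower Bound in Theorem 3

Take $\alpha=40\sqrt T\log T$, $\beta=\alpha/(64T)$, $B=4\alpha T^{3/2}$ and $a=\alpha\sum_{j=1}^Tu_j$. For large $T$, we have $\beta\le1$ and $w\le3\log T$. Let $f_i=\phi_{a,g_i}$ with
$$g_i(x)=W(x)+(-1)^i\xi_{T+1}+\frac{\langle a,x-a\rangle}B-w.$$
We have $1\le\|\nabla g_i\|\le4$, $\|\nabla^2g_i\|\le8$ and $g_i(a)=-w$. By Lemma 7(b), every client satisfies Assumption 1(i) and is minimized at $a$. So $x^*=a$ and $\kappa=0$.

Let $x$ have level $j<T$. Then $r(x)\ge\alpha/2$ and $\langle a,x-a\rangle\ge-\alpha Tr(x)$. By Lemma 8(c),
$$g_i(x)\ge\frac{r(x)}{2\sqrt T}-1-\beta-\frac{r(x)}{4\sqrt T}-w\ge5\log T-2-3\log T>0.$$
So $S(g_i)=g_i$ near $x$, and the terms in $\xi_{T+1}$ cancel in the average. Near $x$,
$$f=\tfrac12\|\cdot\|^2-\tfrac12\alpha^2T+B(W-w).$$
By Lemma 8(b), the pooled answer involves only $u_1,\dots,u_{j+1}$.

Since $f(a)\ge-Bw$, the initial gap is at most $BW(0)\le4\alpha^2T=O(T^2\log^2T)$. We may thus take $T\asymp\sqrt P/\log P$.

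Suppose $R<T$. Assign $j_q=k-1$ and $j_q'=k$ to the queries of round $k$. By Lemma 6, with probability at least $1/2$ the output has level $R$, and is then at distance at least $\alpha/2>\epsilon$ from $a$. Hence $R\ge T$. ∎

At points of level below $T$, the difference $\nabla f_i-\nabla f=(-1)^iBu_{T+1}$ is constant. EPISODE's corrected gradient $\nabla f_i(x)-\nabla f_i(\bar x)+\nabla f(\bar x)$ therefore equals $\nabla f(x)$. On the event of Lemma 6, its run coincides with that of a pooled method with $RI$ rounds. This proves the claim $RI\ge T$ in Remark 2.

### D.4 Proof of Proposition 1

We use the chain of Carmon et al. (2020a, Lemmas 1 and 2). They construct a smooth function $\ell:\mathbb R^2\to\mathbb R$ with the following properties:

- It is bounded, and so are its first and second derivatives.
- $\ell(r,s)=0$ whenever $|r|\le1/2$.
- With $y_0=1$, the function $\sum_{j=1}^T\ell(y_{j-1},y_j)$ of $(y_1,\dots,y_T)$ has gradient norm greater than $1$ whenever $|y_T|<1$.

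Put $y_j=T\xi_j$ for $j\ge1$, and $\beta=1/(2T)$. With $J_i$ as in D.2, let
$$H_i=\frac2T\sum_{j\in J_i}\big(\ell(y_{j-1},y_j)-\sup\ell\big).$$
Then $-C\le H_i\le0$, $\|\nabla H_i\|\le C\sqrt T$ and $\|\nabla^2H_i\|\le CT$.

Take $S$ and $w$ from Lemma 7(a) with $\delta=1/T$, and write $t=\xi_0$. Choose three smooth functions with second derivatives bounded by $C$:

- $\Gamma(t)$ is nondecreasing, equals $0$ for $t\le w$, and equals $1$ for $t\ge w+1$.
- $\varrho(t)$ equals $-2t$ for $t\le w+1$, and is constant for $t\ge w+2$.
- $U(x)\ge0$ is a bump of height $4w$ and radius $\sqrt w$, centered at $2\sqrt w(u_{T+1}-u_0)$.

Define
$$f_i=\varrho(t)+\Gamma(t)H_i+(-1)^iT\,S(t-w)-U.$$
For $t\le0$, the Hessian is bounded by $C$. For $0\le t\le w$, it is at most $2TS'+1\le5+2\|\nabla f_i\|$. For $t\ge w$, it is at most $CT$, while $|\partial_tf_i|\ge T-C$. So each $f_i$ is $(C_1,C_1)$-smooth for an absolute constant $C_1$.

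Outside the support of $U$, we have $f\ge-2w-C$. At its center, $f=4\sqrt w-4w$. So $f$ attains its minimum inside that support, where $t<0$ and all client gradients coincide. Thus $\kappa=0$, and the initial gap is at most $4w$.

Points of level below $T$ lie outside the support of $U$. At such a point, $\partial_tf\le-2$ if $t\le w+1$. If $t\ge w+1$, the chain gives $\|\nabla f\|>1$. The functions $H_i$ have the dependence property of Lemma 8(b) with $J=J_i$. The alternating assignment of D.2 therefore shows that finding a point with $\|\nabla f\|\le1$ takes at least $T$ rounds.

Finally, replace $f_i(x)$ by $\frac{C_1\epsilon}{L_1}f_i(L_1x/C_1)$. The clients become $(L_1\epsilon,L_1)$-smooth, gradients are multiplied by $\epsilon$, and the gap becomes $O(\epsilon\log T/L_1)$. So we may take $\log T\asymp L_1\Delta/\epsilon$. ∎
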